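# Distribution-Free Fixed Tolls via Price Dispersion in Traffic Networks with Affine Latency Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A toll that is fixed before road conditions are known generally misses the system optimum, and distributionally robust design only hedges against this loss. We study *dispersed* tolls, which are also fixed in advance but quote different prices to identical users. We consider non-atomic, acyclic, single origin-destination networks with known demand, known affine slopes, and additive disturbances.

On a series-parallel network, one dispersed toll induces the exact system optimum throughout any given box of disturbances on which the optimum uses all edges. On a general network, for small disturbances around a state whose optimum uses all edges, we determine the exact limiting factor by which dispersion reduces the minimax regret. On parallel links with arbitrary non-negative disturbances, independent exponential tolls are always within 2% of the optimum. With the best scale they are worst-case optimal among dispersed tolls, whereas tolls common to all users cannot guarantee a factor below 4/3.

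## I. Introduction

Travel times change from day to day, and informed drivers react to these changes faster than most pricing schemes can. Marginal-cost tolls that track the current flow induce the system optimum in every state [2], but they require real-time measurement. A toll fixed in advance generally loses efficiency when the state changes [3], [4]. For affine latencies, the benchmark for such losses is the factor 4/3 guaranteed without any toll [5].

Chiu, Li, and Ferguson [1] approach this problem through distributionally robust optimization. For affine latencies, additive disturbances, and tolls that keep all edges in use, they minimize the worst-case expected latency by convex programming. In their experiment, each toll is best only at the ambiguity radius for which it was designed. The underlying question remains: how close can prices fixed in advance come to a planner who observes the disturbance, and what must the designer know about its distribution?

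The equilibrium formula of [1] locates the obstacle. For a certain matrix $\Gamma$, a disturbance $\xi$ moves the equilibrium by $-\Gamma\xi$, whereas it moves the optimum by only $-\Gamma\xi/2$. While all edges are in use, a toll shared by all users cannot correct this overreaction. We correct it by giving each user a non-transferable toll vector, drawn by lottery before the disturbance occurs. Users then switch routes at different thresholds, and the spread of the thresholds replaces flow feedback. This instrument is larger than that of [1], but it observes neither flows nor disturbances.

We prove three results for acyclic, single origin-destination networks with known demand and known affine slopes.

1. **Exact optimality (Thm. 1).** On a series-parallel network, take any box of disturbances on which the optimum uses all edges. One dispersed toll is optimal at every point of the box, and hence for every distribution on it.
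2. **General networks (Thm. 2).** Near a state whose optimum uses all edges, dispersion multiplies the minimax regret by a factor that tends to $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2<1$ as the ambiguity radius vanishes. Here $\kappa$ is a condition number of the network. It equals 1 for all slopes exactly when every undirected cycle consists of two directed paths with common endpoints. On a $100\times100$ grid with equal slopes, the factor is below $0.12$.
3. **Unbounded disturbances (Thm. 3).** On parallel links we drop the utilization assumption and allow all non-negative disturbances. We determine the optimal worst-case price of anarchy, which is below $1.02$, and show that exponential tolls attain it.

Several earlier ideas are related. Demand-independent tolls [6] are optimal for every demand, but depend on the free-flow times, which are the uncertain quantities here. Treating users differently has been proposed for distributional reasons [7] and for mixed autonomy [8]. In pollution control, a ladder of *tradable* licenses can reproduce a marginal damage curve [9]. Our scheme has no market, which is why the topology matters.

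Mathematically, our equilibria are stochastic user equilibria [10] whose noise is chosen by the designer. Not every convex perturbation of a choice problem arises from random utilities [11], and this includes route choice [12]. Exponential noise gives the exponomial choice model [13]. To our knowledge, the efficiency guarantees and matching lower bounds below are new.

*Notation.* We write $x_+=\max\{x,0\}$, $\|x\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\preceq$ for the semidefinite order. The vector $\mathbf 1_P$ is the indicator of a set $P$.

## II. Problem Setup

### A. Network Structure

Let $(V,E)$ be a directed acyclic multigraph with origin $s$ and destination $d$. Every edge lies on an $s$–$d$ path, and there are at least two such paths. We normalize the demand to 1. Let $R$ be the incidence matrix with the row of $d$ removed. The feasible flows form the polytope $F=\{f\ge0:Rf=\mathbf 1_{\{s\}}\}$, whose vertices are the path vectors $\mathbf 1_P$.

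A *cycle* is a simple cycle $C$ of the underlying undirected graph. We orient it arbitrarily and let $\chi_C\in\{0,\pm1\}^E\cap\ker R$ be its signed incidence vector. A cycle is a *detour* if it consists of two directed paths, its *branches*, with the same start and end. A *detour network* is one in which every cycle is a detour. This class appears in [14] under the name CS4 and includes the Wheatstone network. A network is *series-parallel* if it is built from single edges by series and parallel compositions.

### B. Selfish Routing under Dispersed Tolls

Edge $e$ has latency $\ell_e(f_e)+\alpha_e$, where $\ell_e$ is continuous and strictly increasing. As in [1], users observe the disturbance $\alpha\in\mathbb R^E$, the designer does not, and tolls are excluded from the system-wide latency
$$L(f;\alpha)=\sum_e f_e\,[\ell_e(f_e)+\alpha_e].$$
Let $f^\star(\alpha)$ minimize $L(\cdot\,;\alpha)$ over $F$, and let $L^\star(\alpha)$ be the minimum.

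A *dispersed toll* is a probability measure $\nu$ on $\mathbb R^E_{\ge0}$, giving the distribution of toll vectors in the population. It is *uniform* if it is a point mass.

For a latency vector $c$, let $D_\nu(c)$ be the set of flows $\mathbb E[\mathbf 1_P]$, where $\tau\sim\nu$ and the random path $P$ is almost surely shortest for $c+\tau$. A flow $f$ is a *Nash equilibrium* if $f\in D_\nu(\ell(f)+\alpha)$. The map $D_\nu$ has non-empty convex values. Its graph is closed, because the laws of $(\tau,P)$ are tight and being shortest is a closed condition. Equilibria therefore exist by Kakutani's theorem.

Given $f\in D_\nu(c)$ and $f'\in D_\nu(c')$, realize both with the same $\tau$ and add the two shortest-path inequalities. The tolls cancel, and taking expectations gives
$$(c-c')^\top(f-f')\le0.\tag{1}$$
Hence the equilibrium flow $f^{\rm NE}(\alpha,\nu)$ is unique. We define the equilibrium latency and the *regret* by
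$$g(\alpha,\nu)=L(f^{\rm NE}(\alpha,\nu);\alpha),\qquad \Delta(\alpha,\nu)=g(\alpha,\nu)-L^\star(\alpha).$$

## III. Preliminaries and Assumptions

### A. Key Assumptions and Consequences

**Assumption 1 (Affine Latencies).** For each $e$, $\ell_e(x)=\beta_ex$ with $\beta_e>0$. Free-flow times are included in $\alpha$.

**Assumption 2 (Full Utilization).** At the nominal disturbance $\theta$, the optimum $h=f^\star(\theta)$ is positive on every edge.

Assumption 1 is in force except in Cor. 1. Assumption 2 is not used in Thm. 3.

Let $B=\mathrm{diag}(\beta)$. The matrix introduced in [1] is
$$\Gamma=B^{-1}-B^{-1}R^\top(RB^{-1}R^\top)^{-1}RB^{-1}.$$
The product $\Gamma B$ is the $B$-orthogonal projection onto $\ker R$. Thus $\Gamma=JJ^\top$ whenever the columns of $J$ form a basis of $\ker R$ with $J^\top BJ=I$.

Under Assumption 2, set $\bar c=\ell(h)+\theta$, and let $\bar\tau_e=h_e\ell_e'(h_e)$ be the nominal marginal-cost toll. Optimality of $h$ gives
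$$\bar c+\bar\tau\perp\ker R.\tag{2}$$
The minimizer of $L(\cdot\,;\theta+\xi)$ over the affine hull of $F$ is therefore $h-\frac12\Gamma\xi$. Whenever this vector is non-negative, and in particular whenever the optimum uses all edges,
$$f^\star(\theta+\xi)=h-\tfrac12\Gamma\xi,\qquad L(f;\theta+\xi)-L^\star(\theta+\xi)=\|f-f^\star(\theta+\xi)\|_B^2\quad(f\in F).\tag{3}$$

**Proposition 1.** *The difference of two path vectors is a signed sum of at most $|V|$ detour vectors. Adjacent vertices of $F$ differ by a single detour. The detour vectors span $\ker R$.*

*Proof.* By acyclicity, two paths visit their common nodes in the same order. Between consecutive common nodes, they either share an edge or form a detour. If they form several detours, exchanging the branches of one gives two other paths with the same midpoint, so the original vertices are not adjacent. Finally, $F$ contains a positive flow, so differences of path vectors span $\ker R$. ∎

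The next statement combines a form of Kirchhoff's network theorem [15] with the confluence property of series-parallel networks [16].

**Proposition 2.** *There are weights $w_C\ge0$, indexed by cycles, such that*
$$\Gamma=\sum_Cw_C\,\chi_C\chi_C^\top.\tag{4}$$
*A series-parallel network is a detour network, and on it any such weights satisfy*
$$\sum_{C\ni e,e'}w_C=|\Gamma_{ee'}|\qquad(e,e'\in E).\tag{5}$$

*Proof.* Append a row $\xi^\top$ to $R$ to obtain $\tilde R$. The Schur complement and Cauchy–Binet formulas give
$$\det(RB^{-1}R^\top)\,\xi^\top\Gamma\xi=\det(\tilde RB^{-1}\tilde R^\top)=\sum_{S\subseteq E,\ |S|=|V|}\det(\tilde R_S)^2\prod_{e\in S}\beta_e^{-1}.$$
A term vanishes unless $S$ is connected and spanning, in which case $S$ contains exactly one cycle $C$. Replace one column of $C$ by $\tilde R\chi_C=(0,\chi_C^\top\xi)$. The remaining edges form a spanning tree, so $\det\tilde R_S=\pm\chi_C^\top\xi$. This proves (4).

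In a series-parallel network, induction shows that every simple undirected path between the terminals is directed. The smallest component of the decomposition containing a given cycle is a parallel composition, and the cycle consists of one terminal-to-terminal path in each part. It is therefore a detour. Two of its edges lie on the same branch exactly when some $s$–$d$ path contains both. Hence $\chi_C(e)\chi_C(e')$ is the same for all $C\ni e,e'$, and (5) follows. ∎

### B. Problem Statement

We first ask when a single $\nu$ has zero regret on a whole set of disturbances. Where this fails, we use two measures of the loss.

For $0<\epsilon\le\delta$, let $\mathcal A(\epsilon,\delta)$ be the set of laws of $\alpha=\theta+\xi$ such that $\mathbb E\|\xi\|_\Gamma^2\le\epsilon^2$ and $\|\xi\|_\Gamma\le\delta$ almost surely. This is a 2-Wasserstein ball around the nominal state, with a support bound. Its seminorm ignores shifts that affect all paths equally. The *minimax regret* is
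$$\mathrm{Reg}(\epsilon,\delta)=\inf_\nu\ \sup_{\mu\in\mathcal A(\epsilon,\delta)}\mathbb E_{\alpha\sim\mu}[\Delta(\alpha,\nu)].$$
We write $\mathrm{Reg}_{\rm u}(\epsilon,\delta)$ when $\nu$ is restricted to uniform tolls.

For a designer with no information about the disturbance, we use the *price of anarchy*
$$\mathrm{PoA}(\nu)=\sup_{\alpha\ge0}\ g(\alpha,\nu)/L^\star(\alpha).$$

## IV. Main Results

### A. Exact Optimality on Series-Parallel Networks

We first show that a dispersed toll can produce any linear response built from detours, provided that $h$ carries enough users. The proof uses only (2), so it also applies to nonlinear latencies.

**Lemma 1 (Realizing a Linear Response).** *For each detour $C$, let $w_C,r_C\ge0$, and suppose that*
$$\sum_{C\ni e}w_Cr_C\le h_e\qquad(e\in E).\tag{6}$$
*Set $M=\sum_Cw_C\chi_C\chi_C^\top$. There is a dispersed toll $\nu$ with bounded support such that $h-My\in D_\nu(\bar c+y)$ whenever $|\chi_C^\top y|\le r_C$ for all detours $C$.*

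*Proof.* For each detour $C$, add an auxiliary edge from its start to its end, carrying flow $2w_Cr_C$. Give each original edge $e$ the flow $h_e-\sum_{C\ni e}w_Cr_C\ge0$. This is a unit $s$–$d$ flow in an acyclic network, so it is the mean of a random path.

Each user draws such a path. Replacing its auxiliary edges by their detours gives a *chain* of edges and detours in series. By acyclicity, these pieces meet only at consecutive endpoints. The user's toll is $\bar\tau$ plus the following charges:

- For each detour $C$ of the chain, draw $Z_C$ uniformly from $[-r_C,r_C]$. Add $(Z_C)_+$ to one edge of the negative branch and $(-Z_C)_+$ to one edge of the positive branch.
- Add $2|V|r_{\max}$ to every edge outside the chain, where $r_{\max}=\max_Cr_C$.

By (2), all paths have the same cost under $\bar c+\bar\tau$. By Prop. 1, their costs under $y$ differ by at most $|V|r_{\max}$. The charges from the $Z_C$ total at most $|V|r_{\max}$. Hence some shortest path stays in the chain.

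At a detour $C$, the user takes the positive branch when $Z_C>\chi_C^\top y$, which has probability $\frac12-\chi_C^\top y/(2r_C)$. Users whose chain contains $C$ have mass $2w_Cr_C$. They therefore place flow $w_Cr_C-w_C\chi_C(e)\chi_C^\top y$ on each $e\in C$. Adding all contributions gives $h-My$. ∎

**Theorem 1 (Exact Optimality).** *Let the network be series-parallel and satisfy Assumption 1. Let*
$$\mathcal U=\{\theta+\xi:\ |\xi_e|\le r_e\ \text{for all }e\}$$
*be any box on which the system optimum uses every edge. Then there is a dispersed toll $\nu$ with bounded support such that*
$$f^{\rm NE}(\alpha,\nu)=f^\star(\alpha)\qquad\text{for every }\alpha\in\mathcal U.$$
*On any detour network satisfying Assumptions 1–2, the same holds for all sufficiently small boxes around $\theta$.*

*Proof.* Take the weights in (4), and set $r_C=\frac12\sum_{e\in C}r_e$. On a detour network, (6) holds when the box is small. On a series-parallel network, (5) and (3) give
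$$\sum_{C\ni e}w_Cr_C=\tfrac12\sum_{e'}|\Gamma_{ee'}|\,r_{e'}=h_e-\min_{\alpha\in\mathcal U}f_e^\star(\alpha)\le h_e.$$
Let $\nu$ be given by Lemma 1, with $M=\Gamma$.

Fix $\alpha=\theta+\xi\in\mathcal U$. The latencies at $f^\star(\alpha)$ are $\bar c+y$, where $y=\xi-\frac12B\Gamma\xi$. Since $\Gamma B\chi_C=\chi_C$, we have $|\chi_C^\top y|=\frac12|\chi_C^\top\xi|\le r_C$. Since $\Gamma B\Gamma=\Gamma$, we have $h-\Gamma y=h-\frac12\Gamma\xi=f^\star(\alpha)$. Thus $f^\star(\alpha)\in D_\nu(\bar c+y)$, so it is the unique equilibrium. ∎

**Remark 1.** The toll in Thm. 1 is optimal simultaneously for every ambiguity set of distributions on $\mathcal U$. In contrast, a uniform toll $\tau$ induces a positive optimum $f^\star(\alpha)$ only if $\Gamma(\alpha+2\tau)=0$, so it induces at most one of these optimal flows. By Carathéodory's theorem applied to (4), the construction needs only $O(|E|^2)$ detours and chains.

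**Corollary 1 (Nonlinear Latencies).** *On a detour network, let each $\ell_e$ be convex, strictly increasing, and $C^3$, and let Assumption 2 hold. Then some dispersed toll satisfies $\Delta(\theta+\xi,\nu)=O(\|\xi\|^4)$ as $\xi\to0$.*

*Proof.* Let $b_e=\ell_e'(h_e)+h_e\ell_e''(h_e)>0$, and let $\Gamma_b$ be the matrix $\Gamma$ for slopes $b$. Apply Lemma 1 with the weights (4) for $\Gamma_b$ and a small common $r_C>0$.

For $\alpha=\theta+\xi$, let $f$ minimize over $F$ the function
$$\tilde L(f)=\sum_e\int_0^{f_e}\big[\ell_e(x)+\alpha_e+\bar\tau_e+b_e(x-h_e)\big]\,dx.$$
At $\xi=0$, both $\tilde L$ and $L$ are minimized at $h$, with positive definite Hessians. By the implicit function theorem, for small $\xi$ both $f$ and $f^\star(\alpha)$ are positive and equal to $h+O(\|\xi\|)$.

Put $y=\ell(f)+\alpha-\bar c=O(\|\xi\|)$. Stationarity and (2) give $y+\mathrm{diag}(b)(f-h)\perp\ker R$, that is, $f=h-\Gamma_by$. Hence $f=f^{\rm NE}(\alpha,\nu)$.

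Taylor expansion of $x\ell_e'(x)$ gives $\nabla L(f)-\nabla\tilde L(f)=O(\|\xi\|^2)$. Local strong convexity then yields $\|f-f^\star(\alpha)\|=O(\|\xi\|^2)$. Since $f^\star(\alpha)$ is positive, the regret is at most a constant times the square of this distance. ∎

### B. Characterization of the Minimax Regret on General Networks

Let $\mathcal K$ be the convex cone generated by the matrices $\chi_C\chi_C^\top$ with $C$ a detour. Define
$$\kappa=\min\{k:\ \Gamma\preceq M\preceq k\Gamma\text{ for some }M\in\mathcal K\},\qquad \sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
The minimum is finite by Prop. 1, and it is attained because $\mathcal K$ is closed.

**Theorem 2 (Minimax Regret).** *Under Assumptions 1–2, there is $\delta_0>0$ such that the following hold for every $\delta\in(0,\delta_0]$.*

1. *For all $\epsilon\in(0,\delta]$, $\mathrm{Reg}_{\rm u}(\epsilon,\delta)=\epsilon^2/4$.*
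2. *One dispersed toll satisfies $\Delta(\theta+\xi,\nu)\le\sigma^2\|\xi\|_\Gamma^2/4$ for all $\|\xi\|_\Gamma\le\delta$.*
3. *This factor is optimal:*
$$\lim_{\epsilon\to0}\frac{\mathrm{Reg}(\epsilon,\delta)}{\mathrm{Reg}_{\rm u}(\epsilon,\delta)}=\sigma^2.$$

The proof uses coordinates on $\ker R$. Write flows as $f=h-Jv$. Then $v$ ranges over a polytope $\hat F$ with $0$ in its interior. By (2), a user with toll $\tau$ who faces latencies $\bar c+y$ maximizes $v^\top(p+b_\tau)$ over the vertices of $\hat F$, where
$$p=J^\top y,\qquad b_\tau=J^\top(\tau-\bar\tau).$$
The set of aggregate responses $v$ thus depends only on $p$, and we denote it by $\hat D_\nu(p)$.

Let $z=J^\top\xi$, so that $\|z\|=\|\xi\|_\Gamma$. The flow $h-Jv$ produces $y=\xi-BJv$, and hence $p=z-v$. The equilibrium $v(z)$ is therefore the unique solution of
$$v\in\hat D_\nu(z-v).\tag{7}$$
Choose $\delta_0$ so that $\hat F$ contains the ball of radius $\delta_0$ about $0$. Then (3) gives
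$$4\Delta(\theta+\xi,\nu)=\|2v(z)-z\|^2\qquad(\|z\|\le\delta_0).\tag{8}$$

Let $\phi(p)$ maximize $v^\top p$ over $\hat F$. This maximizer is unique for almost every $p$. By Fubini's theorem, for almost every $p$ the set $\hat D_\nu(p)$ is the single point
$$\Phi_\nu(p)=\int\phi(p+b_\tau)\,\nu(d\tau).$$
The next lemma is a converse to Lemma 1.

**Lemma 2 (Every Average Response Is Built from Detours).** *Let $\nu$ be any dispersed toll, and let $G$ be a centered Gaussian vector with covariance $\Sigma\succ0$. Then $N=\mathbb E[\Phi_\nu(G)G^\top]\Sigma^{-1}$ satisfies $JNJ^\top\in\mathcal K$.*

*Proof.* Since $\mathcal K$ is a closed convex cone and $\phi$ is bounded, it suffices to treat a single $\tau$. For a vertex $v$ of $\hat F$, let $\Omega_v$ be the polyhedron of those $p$ for which $v$ is optimal. Its facets are the sets $\Omega_v\cap\Omega_{v'}$ with $v'$ adjacent to $v$, and the outward unit normal on such a facet is $(v'-v)/\|v'-v\|$.

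The density $\psi$ of $G$ satisfies $\nabla\psi(p)=-\Sigma^{-1}p\,\psi(p)$. The divergence theorem gives
$$N=-\sum_vv\int_{\Omega_v}\nabla\psi^\top=\sum_{\{v,v'\}\text{ adjacent}}\frac{(v-v')(v-v')^\top}{\|v-v'\|}\int_{\Omega_v\cap\Omega_{v'}}\psi,$$
where the last integral uses surface measure. By Prop. 1, each $J(v-v')$ is a detour vector up to sign. ∎

*Proof of Thm. 2.* **Part 1.** For a uniform toll, (7) says that $v(z)$ is the Euclidean projection of $z+b_\tau$ onto $\hat F$. The toll $\bar\tau$ gives $v(z)=z$ for $\|z\|\le\delta$, so its worst-case expected regret is $\epsilon^2/4$.

For any $\tau$, choose $z$ with $\|z\|=\epsilon$ and $z^\top b_\tau\ge0$. If $z+b_\tau\in\hat F$, then $\|2v-z\|=\|z+2b_\tau\|\ge\epsilon$. Otherwise $v$ lies on the boundary of $\hat F$, so $\|v\|\ge\epsilon$ and again $\|2v-z\|\ge\epsilon$. A point mass therefore forces regret at least $\epsilon^2/4$.

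**Part 2.** By the definition of $\kappa$, some $M=JNJ^\top\in\mathcal K$ has the spectrum of $N$ in $[\kappa^{-1/2},\kappa^{1/2}]$. Apply Lemma 1 with a small common $r_C>0$. After decreasing $\delta_0$, we have $Np\in\hat D_\nu(p)$ for $\|p\|\le\delta_0$.

For $\|z\|\le\delta_0$, the solution of (7) is then $v=N(I+N)^{-1}z$. Consequently
$$2v-z=(N-I)(N+I)^{-1}z,$$
which has norm at most $\sigma\|z\|$.

**Part 3.** Parts 1 and 2 bound the ratio above by $\sigma^2$. Suppose that $\lambda\in(0,1)$, that $\epsilon_n\to0$, and that tolls $\nu_n$ have worst-case expected regret at most $\lambda^2\epsilon_n^2/4$ over $\mathcal A(\epsilon_n,\delta)$. It suffices to prove $\sigma\le\lambda$.

*Step 1: a pointwise bound.* Put mass $\min\{1,\epsilon_n^2/\|z\|^2\}$ at $z$ and the rest at $0$. Since regret is non-negative, (8) gives
$$\|2v_n(z)-z\|^2\le\lambda^2\max\{\|z\|^2,\epsilon_n^2\}\qquad(\|z\|\le\delta).\tag{9}$$

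Let $p_n(z)=z-v_n(z)$. By (1), any two equilibria satisfy $(p-p')^\top(v-v')\ge0$, so $p_n$ is a monotone map. If $\|z\|>\delta$ and $z'=\delta z/\|z\|$, monotonicity and (9) give
$$p_n(z)^\top z'\ge p_n(z')^\top z'\ge(1-\lambda)\delta^2/2.$$
Thus $\|p_n(z)\|<\delta':=(1-\lambda)\delta/2$ implies $\|z\|\le\delta$.

Write $\Phi_n=\Phi_{\nu_n}$. For almost every $p$, the equilibrium at $z=p+\Phi_n(p)$ is $\Phi_n(p)$. Hence, for almost every $p$ with $\|p\|<\delta'$,
$$\|\Phi_n(p)-p\|^2\le\lambda^2\|\Phi_n(p)+p\|^2+\lambda^2\epsilon_n^2.$$
Set $a=\frac{1+\lambda^2}{1-\lambda^2}$ and $b=\frac{2\lambda}{1-\lambda^2}$. Completing the square gives
$$\|\Phi_n(p)-ap\|^2\le b^2\|p\|^2+\frac{\lambda^2\epsilon_n^2}{1-\lambda^2}.\tag{10}$$

*Step 2: Gaussian averaging.* Fix $\Sigma\succ0$ of trace 1, and let $G_n$ be centered Gaussian with covariance $\epsilon_n\Sigma$. The maps $\Phi_n$ are uniformly bounded, and the event $\|G_n\|\ge\delta'$ has probability exponentially small in $1/\epsilon_n$. Therefore (10) yields
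$$\mathbb E\|\Phi_n(G_n)-aG_n\|^2\le(b^2+o(1))\,\epsilon_n.$$

Let $N_n$ be the symmetric matrix of Lemma 2 for $\nu_n$ and $G_n$. Then $(N_n-aI)G_n$ is the orthogonal projection in $L^2$ of $\Phi_n(G_n)-aG_n$ onto the linear functions of $G_n$. Its squared norm is $\epsilon_n\,\mathrm{tr}[\Sigma(N_n-aI)^2]$. Letting $n\to\infty$, we obtain
$$\inf_{N:\,JNJ^\top\in\mathcal K}\ \mathrm{tr}\big[\Sigma(N-aI)^2\big]\le b^2.\tag{11}$$
This extends to every $\Sigma\succeq0$ of trace 1. Indeed, for $t\in(0,1)$, the matrix $(1-t)\Sigma$ is dominated by a positive definite matrix of trace 1.

*Step 3: minimax.* The objective in (11) is convex in $N$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. Sion's minimax theorem [17] lets us exchange the supremum over $\Sigma$ with the infimum over $N$. The infimum of the operator norm of $N-aI$ is therefore at most $b$. Hence
$$\kappa\le\frac{a+b}{a-b}=\Big(\frac{1+\lambda}{1-\lambda}\Big)^2,$$
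which is equivalent to $\sigma\le\lambda$. ∎

**Corollary 2 (Topological Dichotomy).** *A detour network has $\sigma=0$ for all slopes. Every other network has $\sup_\beta\sigma=1$. Consequently, exact optimality near $\theta$ is achievable for all slopes and all $\theta$ satisfying Assumption 2 if and only if the network is a detour network.*

*Proof.* The first claim follows from (4). Suppose a cycle $C_0$ is not a detour. Give its edges slope 1 and all other edges slope $H$. Let $M=\sum_Cw_C\chi_C\chi_C^\top\in\mathcal K$ satisfy $\Gamma\preceq M\preceq\kappa\Gamma$.

Every detour has an edge outside $C_0$, and $\Gamma\preceq B^{-1}$. Hence
$$\sum_Cw_C\le\sum_{e\notin C_0}M_{ee}\le\kappa|E|/H.$$
We may take $\chi_{C_0}/\sqrt{|C_0|}$ as a column of $J$. For $e\in C_0$, this gives $1/|E|\le\Gamma_{ee}\le M_{ee}\le\sum_Cw_C$. Thus $\kappa\ge H/|E|^2$, which is unbounded in $H$.

The last claim follows from Thms. 1 and 2. Assumption 2 can be met for any slopes, by taking $\theta=-2Bh$ with $h\in F$ positive. ∎

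Grids are not detour networks, but $\kappa$ grows at most logarithmically on them when the slopes are comparable.

**Proposition 3 (Grids).** *Consider the grid of $n\times n$ cells, $n\ge2$, with edges directed east and north, and with $s$ and $d$ at the southwest and northeast corners. Then*
$$\kappa\le\frac{\max_e\beta_e}{\min_e\beta_e}\;t_n\coth t_n,\qquad t_n=\ln\cot\frac{\pi}{2n+2}.$$

*Proof.* Let the columns of $A$ be the counterclockwise cell boundaries. They form a basis of $\ker R$, so $\Gamma=A(A^\top BA)^{-1}A^\top$. It thus suffices to treat $B=I$. In that case $A^\top A=T\otimes I+I\otimes T$, where $T$ is the $n\times n$ tridiagonal matrix with entries $-1,2,-1$. The eigenvalues of $T$ are $4\sin^2\frac{j\pi}{2n+2}$ for $j=1,\dots,n$, so their largest ratio is $e^{2t_n}$.

For $x>0$, write $2+x=2\cosh\vartheta$. For $i\le j$, the $(i,j)$ entry of $(T+xI)^{-1}$ is $p_iq_j$, where
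$$p_i=\sinh(i\vartheta),\qquad q_j=\frac{\sinh((n+1-j)\vartheta)}{\sinh\vartheta\,\sinh((n+1)\vartheta)}.$$
Telescoping gives a combination with non-negative coefficients:
$$(T+xI)^{-1}=\sum_{i\le j}(p_i-p_{i-1})(q_j-q_{j+1})\,\mathbf 1_{[i,j]}\mathbf 1_{[i,j]}^\top.$$
The boundary of a rectangle of cells is a detour. Therefore
$$M=\tfrac12A\Big(\int_0^\infty(T+xI)^{-1}\otimes(T+xI)^{-1}\,dx\Big)A^\top\in\mathcal K.$$
For eigenvalues $a,b$ of $T$ and $t=\frac12\ln(a/b)$,
$$\tfrac12\int_0^\infty\frac{dx}{(a+x)(b+x)}=\frac{t\coth t}{a+b},$$
where $t\coth t$ is read as 1 at $t=0$. Since $|t|\le t_n$, we conclude that $\Gamma\preceq M\preceq(t_n\coth t_n)\Gamma$. ∎

### C. Characterization of the Optimal Price of Anarchy on Parallel Links

We now allow every $\alpha\ge0$, so the optimum may leave any number of links unused. For $a\ge0$, define
$$\omega(a)=\int_0^1\min\{2q,a\}\,dq=\begin{cases}a-a^2/4,&a\le2,\\ 1,&a\ge2.\end{cases}$$
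This is the optimal latency of the Pigou network with link latencies $x$ and $a$. For $x\in[0,1]$ and $t,\gamma>0$, set
$$\Pi(x,t)=\frac{x+t(1-x)}{\omega(x+t)},\qquad x_\gamma(t)=1-e^{-t/\gamma},$$
$$\rho(\gamma)=\sup_{t>0}\Pi(x_\gamma(t),t),\qquad\rho^\star=\inf_{\gamma>0}\rho(\gamma).$$
Writing $a=x+t$, we have
$$\Pi(x,t)-1=\begin{cases}\dfrac{(x-t)^2}{a(4-a)},&a\le2,\\[2mm] (t-1)(1-x),&a\ge2.\end{cases}\tag{12}$$

**Lemma 3.** *For fixed $t$, the function $\Pi(\cdot,t)$ is non-increasing where $x\le t$ and non-decreasing where $x\ge t$. Moreover, $\rho(0.45)<1.02$, and the infimum $\rho^\star$ is attained.*

*Proof.* For $x\ge t$, (12) is the product of $\frac{x-t}{x+t}$ and $\frac{x-t}{4-x-t}$, which are non-negative and increasing. For $x\le t$, the first case of (12) has a decreasing numerator and an increasing denominator, while the second case requires $t\ge1$. This proves the monotonicity.

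Let $\gamma=0.45$ and $x=x_\gamma(t)$. There are three cases.

- If $a\ge2$, then $\Pi-1=(t-1)e^{-t/\gamma}\le\gamma e^{-1-1/\gamma}<0.018$.
- Suppose $a\le2$ and $t\ge x$. The function $x_\gamma$ is concave, with $x_\gamma(0.8)>0.8$ and $x_\gamma(1.1)>0.9$. Hence $0.8<t<1.1$, $t-x\le0.2$, and $a\ge1.6$. So $\Pi-1\le0.04/3.84<0.011$.
- Suppose $u=t/x<1$. The inequality $-\ln(1-x)\ge2x/(2-x)$ gives $x\le2(u-\gamma)/u$, so $u>\gamma$ and
$$\Pi-1=\frac{x(1-u)^2}{(1+u)\,[4-x(1+u)]}\le\frac{(u-\gamma)(1-u)^2}{(1+u)\,[2\gamma+(u-\gamma)(1-u)]}\le\frac{2(1-\gamma)^3}{27\gamma(1+\gamma)}<0.019.$$

Finally, $\rho(\cdot)$ is lower semicontinuous, and
$$\lim_{\gamma\to0}\Pi\big(x_\gamma(\sqrt\gamma),\sqrt\gamma\big)=\tfrac43,\qquad\lim_{\gamma\to\infty}\Pi\big(x_\gamma(\gamma),\gamma\big)=\infty.\tag{13}$$
It therefore attains its infimum. ∎

**Theorem 3 (Optimal Distribution-Free Tolls).** *Consider parallel-link networks satisfying Assumption 1.*

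1. *If the tolls $\tau_e$ are independent and exponential with means $\gamma\beta_e$, then $\mathrm{PoA}\le\rho(\gamma)$. The best $\gamma$ thus gives $\mathrm{PoA}\le\rho^\star<1.02$ on every such network.*
2. *For every $\rho<\rho^\star$, there is such a network on which every dispersed toll has $\mathrm{PoA}>\rho$.*
3. *For every $\rho<4/3$, there is such a network on which every uniform toll has $\mathrm{PoA}>\rho$.*

Part 2 requires the following classical result.

**Proposition 4 (de Finetti, Ryll-Nardzewski; [18, Thm. 1.1]).** *Suppose an infinite random sequence in a compact metric space has the same law as each of its subsequences. Then it is conditionally i.i.d.*

*Proof of Thm. 3.* **Part 1.** We express $g$ and $L^\star$ as the same non-negative combination of Pigou instances.

Fix $\alpha\ge0$, and order the links by their equilibrium latencies $c_1\le\dots\le c_m$. Define
$$k_i=1/\beta_i,\qquad K_i=k_1+\dots+k_i,\qquad H(y)=\sum_ik_i(y-c_i)_+.$$
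Also set $t_i=H(c_i)$ and $x_i=x_\gamma(t_i)$, and for $i\ge2$ set $u_i=1/K_{i-1}-1/K_i>0$. Comparing slopes shows that the inverse of $H$ on $[c_1,\infty)$ is
$$Y(t)=c_1+\frac t{K_m}+\sum_{i\ge2}u_i\min\{t,t_i\}.\tag{14}$$

The cost $c_i+\tau_i$ has hazard rate $k_i/\gamma$ above $c_i$. All of a user's costs exceed $y$ with probability $e^{-H(y)/\gamma}$. Thus
$$c_i-\alpha_i=\beta_if_i=\frac1\gamma\int_{c_i}^\infty e^{-H(y)/\gamma}\,dy.\tag{15}$$

Let $W$ be exponential with mean $\gamma$. Note that $\sum_{i:\,c_i<y}k_ic_i=yH'(y)-H(y)$ for almost every $y$. Using (15) and substituting $t=H(y)$, we get
$$g=\sum_ic_if_i=\mathbb E[Y(W)-WY'(W)]=c_1+\sum_{i\ge2}u_it_i(1-x_i).$$
The same substitution in (15) gives $c_1-\alpha_1=\mathbb E[Y'(W)]=1/K_m+\sum_{i\ge2}u_ix_i$. Therefore
$$g=\alpha_1+\frac1{K_m}+\sum_{i\ge2}u_i\,[x_i+t_i(1-x_i)].\tag{16}$$

Subtracting (15) for consecutive links gives
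$$K_i(\alpha_{i+1}-\alpha_i)=(t_{i+1}-t_i)+(x_{i+1}-x_i).$$
Hence $\alpha_1\le\dots\le\alpha_m$. Summing these identities shows that $\sum_jk_j(\alpha_i-\alpha_j)_+=x_i+t_i$.

At demand $q$, the marginal cost $\Lambda(q)$ of the optimal flow solves $\sum_jk_j(\Lambda(q)-\alpha_j)_+=2q$. As in (14),
$$\Lambda(q)=\alpha_1+\frac{2q}{K_m}+\sum_{i\ge2}u_i\min\{2q,\,x_i+t_i\}.$$
Integrating over $q\in[0,1]$ yields
$$L^\star=\alpha_1+\frac1{K_m}+\sum_{i\ge2}u_i\,\omega(x_i+t_i).\tag{17}$$
Since $\alpha_1\ge0$ and $\rho(\gamma)\ge1$, comparing (16) and (17) term by term gives $g\le\rho(\gamma)L^\star$.

**Part 2.** Let $\mathcal N_m$ have links $1,\dots,m$ of slope 1 and a link $0$ of slope $1/m$. Suppose that $1\le\rho<\rho^\star$ and that every $\mathcal N_m$ has a toll $\nu_m$ with $\mathrm{PoA}(\nu_m)\le\rho$. Write $\zeta_i=\tau_i-\tau_0$.

*Step 1: a symmetric limit.* For each $j$, the laws on $[-\infty,\infty]^j$ form a compact metric space under weak convergence. Given $n$, partition each of these spaces, for $j\le n$, into finitely many sets of diameter at most $1/n$. Color each increasing tuple $(i_1,\dots,i_j)$ by the set containing the law of $(\zeta_{i_1},\dots,\zeta_{i_j})$.

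For large $m$, Ramsey's theorem gives $n$ links on which the color depends only on $j$. Relabel them $1,\dots,n$, in order. Along a diagonal subsequence with $n,m\to\infty$, the finite-dimensional laws converge to those of a sequence $(\zeta_i)_{i\ge1}$ satisfying the hypothesis of Prop. 4. Thus, for each $y$, there is a random variable $Q_y\in[0,1]$ with
$$\mathbb P\big(\min_{i\le j}\zeta_i>y\big)=\mathbb E[Q_y^{\,j}]\qquad(j\ge1).\tag{18}$$

The limit has no mass at $-\infty$. To see this, take $\alpha_0=0$ and all other $\alpha_i=1$ in $\mathcal N_m$. Then $L^\star\le1/m$, so a mass of at most $\rho/m$ avoids link $0$. Every user with $\zeta_1<-2$ avoids it. Hence $\zeta_i\ge-2$ almost surely in the limit.

*Step 2: a constraint on the limit.* We claim that, for all $j\ge1$ and $t>0$,
$$\Pi(x,t)\le\rho,\qquad\text{where }x=1-\mathbb E[Q_{t/j}^{\,j}].\tag{19}$$
In $\mathcal N_m$, set $\alpha_0=(x+t)/j$ and $\alpha_1=\dots=\alpha_j=0$. Make the other disturbances so large that their links carry total flow at most $1/m$.

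Pass to a subsequence on which the joint law of $(\zeta_1,\dots,\zeta_j)$ and the chosen link converges. Best response is a closed condition. The limit is therefore an equilibrium of the game with latency $f_i$ and toll $\zeta_i$ on each link $1\le i\le j$, and with constant latency $\alpha_0$ and no toll on link $0$. Chosen links have finite tolls, so the proof of (1) applies and shows that this game has a unique equilibrium flow.

One equilibrium is explicit. Users with $\min_{i\le j}\zeta_i\le t/j$ choose uniformly among the minimizing links, and the rest choose link $0$. By (18) and exchangeability, each link $1,\dots,j$ then carries $x/j$, so these choices are best responses. Hence
$$\liminf g\ge\frac{x^2+(1-x)(x+t)}j=\frac{x+t(1-x)}j.$$
Using only links $0,\dots,j$ gives $\limsup L^\star\le\omega(x+t)/j$. This proves (19).

*Step 3: a contradiction.* Call $\gamma$ *low* if $\Pi(x_\gamma(t),t)>\rho$ for some $t$ with $x_\gamma(t)>t$. Call it *high* if this holds for some $t$ with $x_\gamma(t)<t$. The low and high values form open sets. They cover $(0,\infty)$, since $\rho(\gamma)>\rho$ and $\Pi(t,t)=1$. Both sets are non-empty by (13). By connectedness, some $\gamma$ is both low and high.

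Choose rational witnesses $t_1$ and $t_2$ for these two properties. Since $x_\gamma(t)/t$ decreases, $t_1<t_2$. Write $t_1=j_1y$ and $t_2=j_2y$ with positive integers $j_1<j_2$. The monotonicity in Lemma 3 and (19) force
$$1-\mathbb E[Q_y^{\,j_1}]<x_\gamma(t_1),\qquad 1-\mathbb E[Q_y^{\,j_2}]>x_\gamma(t_2).$$
Equivalently,
$$\mathbb E[Q_y^{\,j_1}]^{1/j_1}>e^{-y/\gamma}>\mathbb E[Q_y^{\,j_2}]^{1/j_2}.$$
This contradicts Jensen's inequality.

**Part 3.** Take a uniform toll on $\mathcal N_m$, and put $y=m^{-1/2}$.

Suppose $\zeta_i\le y$ for some $i\ge1$. Set $\alpha_i=0$ and $\alpha_0=1+y$, and make the other disturbances large. All users take link $i$, so $g=1$. Splitting evenly between links $i$ and $0$ gives $L^\star\le\frac34+\frac y2+\frac1{4m}$.

Otherwise, set $\alpha_0=y-1/m$ and all other $\alpha_i=0$. All users take link $0$, so $g=y$, while $L^\star\le1/m$.

For large $m$, the ratio exceeds $\rho$ in both cases. ∎

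## V. Examples

*Two links.* The experiment in [1] uses two links with slopes $1.5$ and $0.1$. It reports the following expected latencies:

| Actual shift | Toll designed for shift 0 | Toll designed for shift 30 |
|---|---|---|
| 0 | 3859.42 | 3945.00 |
| 30 | 6579.02 | 6481.12 |

Dispersion removes this trade-off. For demand $\eta$, give each user a number $U$ drawn uniformly from $[0,\eta]$, and charge $1.5U$ on link 1 and $0.1(\eta-U)$ on link 2. At the optimal flow, the user with $U=f_1^\star(\alpha)$ faces exactly the two marginal social costs. Users with smaller $U$ prefer link 1, and users with larger $U$ prefer link 2. This remains true when the optimum leaves a link empty. The same toll is therefore optimal for every disturbance, and no ambiguity radius has to be chosen.

*Grids.* For equal slopes, Prop. 3 gives the following bounds. Under Assumption 2 and for small disturbances, the last column bounds the fraction of the uniform-toll minimax regret that remains.

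| Cells | Upper bound on $\kappa$ | Upper bound on $\sigma^2$ |
|---|---|---|
| $10\times10$ | 2.022 | 0.031 |
| $100\times100$ | 4.166 | 0.118 |
| $1000\times1000$ | 6.458 | 0.190 |

*Parallel links.* Numerical evaluation of (12) gives $\rho^\star\approx1.016$, attained near $\gamma=0.43$. The proofs use only the bound $\rho^\star<1.02$ from Lemma 3.

## VI. Conclusion and Future Work

In single origin-destination affine networks, dispersing fixed prices across users can substitute for knowing the disturbance distribution. The substitution is exact on series-parallel networks, over any box on which the optimum uses all edges. On general acyclic networks, its limiting value for small disturbances around a fully utilized state is determined by $\kappa$. On parallel links, it comes within 2% of the optimum for all non-negative disturbances.

These results require known slopes and demand, and users who cannot trade or redraw their tolls. We have not determined the optimal price of anarchy under unbounded disturbances beyond parallel affine links. The complexity of computing $\kappa$ and the extension to multiple origin-destination pairs also remain open.
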